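# Certified Compressed Sensing on a Given Location beyond the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an $m\times n$ matrix and a location $T_0$ of $s$ columns, we ask for a certificate that every signal on $T_0$ is stably recovered by a decoder which does not know $T_0$. For Gaussian matrices, the known polynomial-time conditions need $m\gtrsim s^2$. We give a polynomial-time test and decoder which succeed with high probability when $m\gtrsim\min\{s^{3/2},sn^{1/4}\}\log n$. We then prove that this rate is optimal, up to logarithms, for tests based on low-degree polynomials. The lower bound covers every decoder that amplifies noise by at most a factor $K$, provided $n/m$ and $m/s$ exceed a constant multiple of $K^2$. For $l_1$ minimization with $n\ge66m$, the threshold in the same sense is $s^{3/2}$.

*Keywords:* Compressed sensing, Certification, Low-degree polynomials, Square-root bottleneck, Weak restricted isometry property.

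## 1 Introduction

In compressed sensing (CS), a sparse vector $x\in\mathbb R^n$ is to be found from

$$y=Ax+z,\tag{1.1}$$

where $A$ is an $m\times n$ matrix with $m<n$ and $z$ is noise. When $z=0$, the standard decoder is

$$\min\|\tilde x\|_1\quad\text{subject to}\quad A\tilde x=y.\tag{1.2}$$

For a set $T$ of indices, let $A_T$ be the corresponding column submatrix and put $\delta(T)=\|A_T^*A_T-I\|$.

**Definition 1.1.** The matrix $A$ has the restricted isometry property (RIP) of order $s$ if $\delta_s=\max_{|T|\le s}\delta(T)<1$ [1]. It has the weak RIP of order $r$ with respect to a location $T_0$ if $\max_{|R|\le r}\delta(T_0\cup R)<1$ [2].

H. Inoue [3] split the weak RIP into three conditions: a bound on $\delta(T_0)$, the RIP of order $r$ outside $T_0$, and a bound on the correlation

$$\mu_{T_0,r}=\max\{\|A_R^*A_{T_0}\|;\ R\subset T_0^c,\ |R|\le r\}.\tag{1.3}$$

He derived an error bound for $l_1$ minimization from these. One of his motivations was that the RIP is difficult to calculate, whereas in applications a good location $T_0$ may be available. This raises the question whether a guarantee for one location is really easier to verify than a guarantee for all locations. We formulate it without fixing a sufficient condition or a decoder.

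**Definition 1.2.** A *test* is a measurable rule which accepts or rejects each pair $(A,T_0)$ with $|T_0|=s$. It is *$K$-sound* if there is a decoder $\Delta$, not depending on $T_0$, such that

$$\|\Delta(A,Ax+z)-x\|_2\le K\|z\|_2\tag{1.4}$$

for every accepted pair $(A,T_0)$, every $x$ supported on $T_0$ and every $z\in\mathbb R^m$.

If $x$ is not supported on $T_0$, one applies (1.4) to $x_{T_0}$ and counts $A(x-x_{T_0})$ as noise.

For wide Gaussian matrices, the known polynomial-time tests are only known to succeed when $m\gtrsim s^2$. This is the square-root bottleneck. It applies to the convex relaxations of A. Juditsky and A. Nemirovski [4] and of A. d'Aspremont and L. El Ghaoui [5]. It also applies to conditions that use $T_0$, such as the exact recovery condition of J.A. Tropp [6] and the column-by-column estimate of (1.3) in [3]. For the RIP itself, T. Wang, Q. Berthet and Y. Plan [7] and Y. Ding, D. Kunisky, A.S. Wein and A.S. Bandeira [8] gave evidence that the bottleneck cannot be passed.

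Some related tasks are different from ours. Recovery of one sign pattern is easy to verify [9], but a location carries $2^s$ patterns. The conditions in [10] concern most signals under a probabilistic model. C. Kümmerle and D.G. Mixon [11] constructed special matrices with the RIP of order $m^{2/3-o(1)}$, which does not certify a given random matrix.

In this paper we show that the relevant number of measurements for one location is

$$m_*=\min\{s^{3/2},\ sn^{1/4}\}.\tag{1.5}$$

A polynomial-time 14-sound test, with a polynomial-time decoder, accepts a Gaussian matrix when $m\gtrsim m_*\log n$ (Theorem 3.1). Up to logarithms it certifies sparsity $m^{2/3}$, and sparsity $m^{3/4}$ when $n$ is proportional to $m$.

Conversely, let $m\ll m_*$, with $n/m$ and $m/s$ large compared with $K^2$. We construct matrices which every $K$-sound test must often reject, but which low-degree polynomials cannot tell from Gaussian ones (Theorem 3.2). As in [8], this is a theorem about polynomials, and only evidence about general polynomial-time algorithms. For (1.2) with $n\ge66m$, the corresponding threshold is $s^{3/2}$ (Theorem 3.3). So a different decoder is needed to reach (1.5) when $n\ll s^2$.

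Our decoder combines iterative hard thresholding [12] with spectrally constrained fractional weights, an idea used in robust regression [13]. Certifying sparse singular values through Schatten norms is due to I. Diakonikolas, S.B. Hopkins, A. Pensia and S. Tiegel [14]. Theorem 2.2(ii) and Lemma 3.1 give a short proof of a bound of their type. The lower bound follows the quiet planting strategy of [8, 15] and is related to the planted vector problem [16]. Its new ingredient is a planting which is symmetric in two locations and leaves the law of $AA^*$ unchanged.

## 2 Certified Locations and CS

Throughout, $1\le s\le m<n$, $n\ge3$ and $|T_0|=s$. The letters $C,c$ denote positive absolute constants. The columns of $A$ are $a_j$, and $\Gamma=A^*A-I$. We write $P$ for the coordinate projection onto $T_0$.

We first dispense with the RIP outside $T_0$. Fix $0<\eta<1/3$, and start from $x^0=0$ and $W_0=0$. Given $x^t$ and $W_t$, put $p=x^t+A^*(y-Ax^t)$. Let $W_{t+1}$ maximize $\langle p,Wp\rangle$ over diagonal matrices $W$ satisfying

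$$0\preceq W\preceq I,\quad \operatorname{tr}W\le s,\quad AWA^*\preceq(1+\eta)I,\quad W_t^{1/2}\Gamma W\Gamma W_t^{1/2}\preceq\eta^2I,\tag{2.1}$$

and put $x^{t+1}=W_{t+1}p$. Each step is a semidefinite program which does not involve $T_0$.

**Theorem 2.1.** Suppose that $\delta(T_0)^2+\mu_{T_0,s}^2\le\eta^2$. Then for every $x$ supported on $T_0$ and every $z$,

$$\|x^t-x\|_2\le(3\eta)^t\|x\|_2+\frac{3\sqrt{1+\eta}}{1-3\eta}\|z\|_2.\tag{2.2}$$

**Proof.** A diagonal $W$ with $0\preceq W\preceq I$ and $\operatorname{tr}W\le s$ is a convex combination of coordinate projections $P_R$ with $|R|\le s$. Splitting $R$ into $R\cap T_0$ and $R\setminus T_0$ gives $\|P_R\Gamma P\|^2\le\delta(T_0)^2+\mu_{T_0,s}^2$. Hence

$$\|W^{1/2}\Gamma P\|^2=\|P\Gamma W\Gamma P\|\le\eta^2.\tag{2.3}$$

Applying (2.3) to $W_t$ and using $\delta(T_0)\le\eta$, we see that $P$ satisfies (2.1) at every step.

We construct decompositions $x-x^t=Pf_t+W_t^{1/2}g_t$, starting from $f_0=x$ and $g_0=0$. Put

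$$e_t=\|f_t\|_2+\|g_t\|_2,\qquad \tau=\eta e_t+\sqrt{1+\eta}\,\|z\|_2.$$

The vector $d=p-x$ equals $\Gamma Pf_t+\Gamma W_t^{1/2}g_t+A^*z$. By (2.1) and (2.3), $\|W^{1/2}d\|_2\le\tau$ for every feasible $W$, and in particular for $P$.

Now take $W=W_{t+1}=\operatorname{diag}(w_j)$. We have $\langle p,Wp\rangle\ge\langle p,Pp\rangle$, and $p=d$ outside $T_0$. Therefore

$$\sum_{j\in T_0}(1-w_j)p_j^2\le\sum_{j\notin T_0}w_jd_j^2\le\tau^2.\tag{2.4}$$

Put $f_{t+1}=P((I-W)p-d)$ and $g_{t+1}=-W^{1/2}(I-P)d$. Then $x-Wp=Pf_{t+1}+W^{1/2}g_{t+1}$, with $\|f_{t+1}\|_2\le2\tau$ and $\|g_{t+1}\|_2\le\tau$. Thus

$$e_{t+1}\le3\eta e_t+3\sqrt{1+\eta}\,\|z\|_2.$$

Since $\|x-x^t\|_2\le e_t$, this proves (2.2). ∎

**Remark.** If each $W_{t+1}$ is feasible and optimal only up to an additive error $\varepsilon^2$, then (2.2) increases by at most $\varepsilon/(1-3\eta)$. Hence any prescribed accuracy is reached in polynomial time.

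We next give two computable bounds on $\mu_{T_0,s}$. Assume $\delta(T_0)<1$. For $j\notin T_0$ put

$$b_j=A_{T_0}^*a_j,\qquad \xi_j=\sqrt m\,(A_{T_0}^*A_{T_0})^{-1/2}b_j,\qquad Y_j=\xi_j\xi_j^*-I,$$

and let $\kappa=\max\{s,\max_j\|\xi_j\|_2^2\}$. Define a matrix $M$, indexed by pairs of elements of $T_0^c$, by

$$M_{(j_1,j_3),(j_2,j_4)}=\operatorname{tr}(Y_{j_1}Y_{j_2}Y_{j_3}Y_{j_4})\tag{2.5}$$

if the four indices are distinct, and by $0$ otherwise. Finally put

$$\beta_1=\max_{j\notin T_0}\ \max_{R\subset T_0^c,\,|R|\le s}\ \sum_{l\in R}|\langle b_j,b_l\rangle|,\qquad \beta_2=\frac2m\Big(28\kappa s^{1/4}+(2s^2\|M\|)^{1/4}\Big).$$

The first number is found by sorting, and the second by computing one operator norm.

**Theorem 2.2.** If $\delta(T_0)<1$, then:

(i) $\mu_{T_0,s}^2\le\beta_1\le\sqrt s\,\mu_{T_0,s}^2$.

(ii) $\mu_{T_0,s}^2\le\beta_2$.

**Proof.** Fix $R\subset T_0^c$ with $|R|\le s$, and let $B_R$ have the columns $b_j$, $j\in R$.

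(i) Gershgorin's theorem gives $\|B_R^*B_R\|\le\beta_1$. Conversely, $\|B_R^*b_j\|_1\le\sqrt s\,\|B_R\|\,\|b_j\|_2\le\sqrt s\,\mu_{T_0,s}^2$.

(ii) All sums below run over $R$. Put

$$S=\sum Y_j,\qquad V=\sum Y_j^2,\qquad \Lambda=(\operatorname{tr}S^4)^{1/4},\qquad \sigma=(\operatorname{tr}V^2)^{1/4}.$$

Then $\|B_R\|^2\le\frac2m(s+\Lambda)$. Let $\Theta$ be the sum of (2.5) over distinct indices in $R$. It is the quadratic form of $M$ at the indicator of $R\times R$, so $\Theta\le s^2\|M\|$.

We compare $\Theta$ with $\Lambda^4$ by Möbius inversion, as in [17]. For a partition $\pi$ of $\{1,2,3,4\}$, let $t_\pi$ be the sum of $\operatorname{tr}(Y_{j_1}\cdots Y_{j_4})$ over the tuples which are constant on each block of $\pi$. Then

$$\Theta=\sum_\pi t_\pi\prod_{J\in\pi}(-1)^{|J|-1}(|J|-1)!,$$

and the partition into singletons contributes $\Lambda^4$. With $\|\cdot\|_F$ the Frobenius norm, we have

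$$\sum_j\|Y_jS\|_F^2=\operatorname{tr}(VS^2)\le\sigma^2\Lambda^2,\qquad \sum_j\|Y_j^2\|_F^2\le\sum_{j,l}\|Y_jY_l\|_F^2=\sigma^4.$$

The Cauchy–Schwarz inequality now bounds the other terms:

- $|t_\pi|\le\sigma^2\Lambda^2$ for the six partitions with one pair and two singletons;
- $|t_\pi|\le\sigma^3\Lambda$ for the four partitions with a triple;
- $|t_\pi|\le\sigma^4$ for the three pairings and for the partition with one block.

Hence

$$|\Theta-\Lambda^4|\le6\sigma^2\Lambda^2+8\sigma^3\Lambda+9\sigma^4.$$

If $\Lambda\ge5\sigma$, it follows that $\Lambda^4\le2\Theta\le2s^2\|M\|$.

Suppose instead that $\Lambda<5\sigma$. Since $Y_j^2\preceq\kappa\xi_j\xi_j^*+I$, we have $0\preceq V\preceq\kappa S+2\kappa sI$. Using $\|S\|_F\le s^{1/4}\Lambda$ and $s\le\kappa$, we obtain

$$\Lambda^2<25\|V\|_F\le25\kappa s^{1/4}\Lambda+50(\kappa s^{1/4})^2.$$

Thus $\Lambda\le27\kappa s^{1/4}$. In both cases $\|B_R\|^2\le\beta_2$. ∎

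Our test accepts $(A,T_0)$ when

$$\delta(T_0)\le\frac18\quad\text{and}\quad\min\{\beta_1,\beta_2\}\le\frac1{32}.\tag{2.6}$$

It runs in polynomial time. By Theorem 2.2 and Theorem 2.1 with $\eta=1/4$, it is 14-sound, with $\Delta(A,y)$ a limit point of the sequence $x^t$.

There is a similar test for (1.2). Put

$$\nu_0=\max_{j,l}|\Gamma_{jl}|,\qquad\nu_1=\max_{j\notin T_0}\|b_j\|_2^2,\qquad\nu_2=\max_{j,l\notin T_0,\ j\ne l}|\langle b_j,b_l\rangle|.$$

**Theorem 2.3.** Suppose that $\delta(T_0)<1$ and

$$2\nu_1+s(\nu_0\nu_1+\nu_2)<(1-\delta(T_0))^2.\tag{2.7}$$

Then every $x$ supported on $T_0$ is the unique solution of (1.2) with $y=Ax$.

**Proof.** Let $x+u+v$ be a solution, where $u$ is supported on $T_0$ and $v$ on $T_0^c$. Then $Av=-Au$ and $\|v\|_1\le\|u\|_1\le\sqrt s\|u\|_2$. Hence

$$\|v\|_2^2=\|Av\|_2^2-\langle v,\Gamma v\rangle\le(2+s\nu_0)\|u\|_2^2$$

and

$$(1-\delta(T_0))^2\|u\|_2^2\le\|A_{T_0}^*Av\|_2^2\le\nu_1\|v\|_2^2+\nu_2\|v\|_1^2\le\big(2\nu_1+s(\nu_0\nu_1+\nu_2)\big)\|u\|_2^2.$$

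By (2.7), $u=0$, and therefore $v=0$. ∎

## 3 Certified Locations and CS with Probability

We call a matrix *standard* if its entries are independent $N(0,1)$, and we call $A$ *Gaussian* if $\sqrt mA$ is standard. Let $0<\varepsilon<1$.

**Theorem 3.1.** (i) If $A$ is Gaussian, $T_0$ is fixed and $m\ge C\varepsilon^{-1}m_*\log n$, then (2.6) holds with probability at least $1-\varepsilon$.

(ii) Let the rows of $\sqrt mA$ be independent copies of a vector $a$ with $\mathbb E\,aa^*=I$ and $\|a\|_\infty^2\le\rho$. If

$$m\ge C\rho s^{3/2}\big(\log^4(2\rho s)\log n+\log(2/\varepsilon)\big),$$

then with probability at least $1-\varepsilon$, (2.6) holds for all $T_0$ simultaneously.

In the remaining statements $A$ is Gaussian.

**Definition 3.1.** A *statistic of degree $D$* for $T_0$ is a function $f(A)$ with $\mathbb Ef(A)^2<\infty$ which is a polynomial of degree at most $D$ in the entries of $A_{T_0^c}$. Its coefficients may be arbitrary measurable functions of $A_{T_0}$.

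**Theorem 3.2.** Let $K\ge1$, $n\ge CK^2m$ and $m\ge CK^2s$, and put

$$D_0=\min\Big\{\frac{s^3}{m^2},\ \frac{s^4n}{m^4}\Big\}.$$

There is a random pair $(A',T_0)$ with the following properties.

(a) Every $K$-sound test accepts $(A',T_0)$ with probability at most $0.51$.

(b) For each value of $T_0$ and each statistic $f$ of degree at most $cD_0$,

$$\big|\mathbb E[f(A')\mid T_0]-\mathbb Ef(A)\big|^2\le\frac C{D_0}\operatorname{Var}f(A).\tag{3.1}$$

Note that $D_0\ge(m_*/m)^2$ when $m\le m_*$.

**Corollary 3.1.** Under the assumptions of Theorem 3.2, let $D_0$ exceed a sufficiently large constant. For each $T_0$, let $f_{T_0}\ge0$ be a statistic of degree at most $cD_0$ with $\mathbb Ef_{T_0}(A)^2\le1/16$. Then no $K$-sound test accepts all pairs satisfying $f_{T_0}(A)\le1$.

**Theorem 3.3.** Fix $T_0$.

(i) If $m\ge C\varepsilon^{-1}s^{3/2}\log n$, then the hypotheses of Theorem 2.3 hold with probability at least $1-\varepsilon$.

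(ii) Let $m\le s^{3/2}$ and $n\ge66m$. There is a random matrix $A'$ for which, with probability at least $1-4e^{-m/2}$, (1.2) fails to recover some signal on $T_0$. It satisfies statement (b) of Theorem 3.2 with $D_0$ replaced by $s^3/m^2$.

The proofs use the following known results, in which $0<\delta\le1/8$.

- **(F1)** The singular values of a standard $p\times q$ matrix, $p\ge q$, all lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [18, Theorem 9.26].
- **(F2)** A Gaussian matrix has $\delta_k\le\delta$ with probability at least $1-\varepsilon$ if $m\ge C\delta^{-2}(k\log n+\log(2/\varepsilon))$ [18, Theorem 9.2].
- **(F3)** For the matrices of Theorem 3.1(ii), the same holds if $m\ge C\rho k\delta^{-2}(\log^4(\rho k/\delta)\log n+\log(2/\varepsilon))$ [19, Theorem 1.1].
- **(F4)** For fixed $d_1\times d_2$ matrices $X_i$ and independent $N(0,1)$ variables $g_i$, with $e_i$ the standard basis vectors [20, Theorem 4.1.1],

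$$\mathbb E\Big\|\sum g_iX_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\Big(\Big\|\sum e_i\otimes X_i\Big\|+\Big\|\sum e_i^*\otimes X_i\Big\|\Big).$$

We need three lemmas. The first iterates (F4), a method described in [21].

**Lemma 3.1.** If $A$ is Gaussian and $n\le s^2$, then $\mathbb E\|M\|\le Cns^2\log^4n$.

**Proof.** Conditioning on $A_{T_0}$ shows that the matrix $X$ with columns $\xi_j$ is standard. Write $X=8^{-1/2}\sum_{a=1}^8X^{(a)}$ with independent standard $X^{(a)}$. For $a\ne a'$, their columns satisfy $\mathbb E[\xi_j^{(a)}\xi_j^{(a')*}\mid X]=Y_j/8$. Different columns are conditionally independent. Hence $M=8^4\,\mathbb E[\tilde M\mid X]$, where for distinct indices

$$\tilde M_{(j_1,j_3),(j_2,j_4)}=\sum_{i_1,\dots,i_4=1}^s\ \prod_{a=1}^4X^{(2a-1)}_{i_a,j_a}X^{(2a)}_{i_{a+1},j_a},$$

and the other entries vanish. Subscripts are read modulo 4. By Jensen's inequality it suffices to bound $\mathbb E\|\tilde M\|$.

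Apply (F4) to $X^{(1)},\dots,X^{(8)}$ in turn. Each application appends the index pair of that matrix to the row label or to the column label. Thus $\mathbb E\|\tilde M\|\le C\log^4n\cdot\max\|L\|$, where $L$ ranges over $2^8$ deterministic matrices. Each $L$ has an entry 1 for every admissible value of $(i_1,\dots,i_4,j_1,\dots,j_4)$, and zeros elsewhere.

Call one of these eight variables *shared* if it occurs in both labels. Now $\|L\|^2$ is at most the largest row sum times the largest column sum. This is at most the product of the ranges of the unshared variables.

For each $a$, the variables $j_a$ and $j_{a+1}$ start in opposite labels. If neither is shared, then the pairs $(i_{a+1},j_a)$ and $(i_{a+1},j_{a+1})$ lie in opposite labels, so $i_{a+1}$ is shared. Thus, if $p$ of the $j$'s and $q$ of the $i$'s are shared, then $2p+q\ge4$. Since $s\ge\sqrt n$,

$$\|L\|^2\le n^{4-p}s^{4-q}\le n^{4-p-q/2}s^4\le n^2s^4.\qquad∎$$

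For the next two lemmas, let $N\ge3$, let $r$ divide $N$, and split $\{1,\dots,N\}$ into $r$ blocks of size $h=N/r$. A *block-sparse vector* $v\in\mathbb R^N$ is obtained by choosing, independently in each block, one uniform coordinate and giving it the value $\pm r^{-1/2}$ with a uniform sign.

Integrals are taken over the unit sphere of $\mathbb R^N$ with its uniform probability measure. Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$. Define $\ell_k\in\mathcal H_k$ by

$$\mathbb E\,p(v)=\int p\,\ell_k\qquad(p\in\mathcal H_k).$$

**Lemma 3.2.** We have $\ell_0=1$, and $\ell_k=0$ if $k$ is odd or $k=2$. For even $k$ with $4\le k\le r^2/(16N)$,

$$\int\ell_k^2\le\Big(\frac{CN}r\Big)^k\Big(\frac{r^2}{kN}\Big)^{k/4}.$$

**Proof.** We use the inner product $[p,q]=\sum_\alpha\alpha!\,p_\alpha q_\alpha$ on the coefficients of polynomials. Every $p\in\mathcal H_k$ is orthogonal to the multiples of $\|x\|_2^2$, and it satisfies

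$$[p,\langle w,\cdot\rangle^k]=k!\,p(w),\qquad [p,p]=N(N+2)\cdots(N+2k-2)\int p^2;$$

see [22, Chapter 5]. Let $\Phi_k$ be the homogeneous part of degree $k$ of

$$\Phi(x)=e^{-\|x\|_2^2/(2N)}\,\mathbb E\,e^{\langle v,x\rangle}.$$

Then $\mathbb E\,p(v)=[p,\Phi_k]$ for $p\in\mathcal H_k$, and so

$$\int\ell_k^2\le(N+2k)^k[\Phi_k,\Phi_k].\tag{3.2}$$

The function $\Phi$ is a product over the blocks of copies of $g(x)=\mathbb E\,e^{\omega\cdot x}$, $x\in\mathbb R^h$. Here $\omega=v_B+i\chi$, where $v_B$ is one block of $v$ and $\chi\sim N(0,I/N)$ is independent of it. The dot product is bilinear. The homogeneous parts $g_j$ vanish for odd $j$ by symmetry, and $g_2=0$ because $\mathbb E\,v_Bv_B^*=I/N$. With (3.2), this proves the first assertion.

Let $j\ge4$ be even and let $\omega'$ be an independent copy of $\omega$. Then $[g_j,g_j]=\mathbb E(\omega\cdot\omega')^j/j!$. The terms of $\omega\cdot\omega'$ satisfy

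$$\|v_B\cdot v_B'\|_{L^j}=\frac{h^{-1/j}}r,\qquad\|v_B\cdot\chi'\|_{L^j}\le\frac{\sqrt j}{r\sqrt h},\qquad\|\chi\cdot\chi'\|_{L^j}\le\frac j{r\sqrt h}.$$

Hence $\|\omega\cdot\omega'\|_{L^j}\le4jh^{-1/j}/r$, and $[g_j,g_j]\le h^{-1}(11/r)^j$.

The inner product is multiplicative over disjoint sets of variables. So for $t=r\tau/11$ with $0<\tau\le1/2$,

$$t^k[\Phi_k,\Phi_k]\le\Big(\sum_jt^j[g_j,g_j]\Big)^r\le\Big(1+\frac{2\tau^4}h\Big)^r\le\exp\Big(\frac{2r^2\tau^4}N\Big).$$

Take $\tau=(kN/r^2)^{1/4}$, and use (3.2) and $k\le N$. ∎

Let $N\ge2m$. For a unit vector $w\in\mathbb R^N$ and $q\in\mathbb R^m$ with $\|q\|_2\le1$, put

$$\mathcal Q(w,q)=\{Q\in\mathbb R^{m\times N};\ QQ^*=I,\ Qw=q\}.$$

The orthogonal matrices fixing $w$ act transitively on this set by right multiplication. It therefore has a unique invariant probability measure, which we call uniform.

**Lemma 3.3.** Let $G$ be a standard $m\times N$ matrix with $N\ge2m$, and put $\Sigma=GG^*$. Let $H$ be a random matrix, let $u$ be uniform on $\{\pm s^{-1/2}\}^s$, and let $v$ be block-sparse, with $G,H,u,v$ independent. Let $F$ be an $m\times s$ matrix which is a measurable function of $(H,\Sigma)$ and satisfies $\|F\|^2\le\gamma\le1$. Given all these, draw $Q'$ uniformly from $\mathcal Q(v,Fu)$, and put

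$$G'=\Sigma^{1/2}Q',\qquad\lambda=1+\frac{\gamma^2N}s,\qquad\theta=\frac{\lambda^2N}{r^2}.$$

If $f(H,G)$ is square integrable and is a polynomial of degree $D\le c/\theta$ in $G$, then

$$|\mathbb Ef(H,G')-\mathbb Ef(H,G)|^2\le C\theta\operatorname{Var}f(H,G).$$

**Proof.** For a unit vector $w$, let $\phi(w)$ be the value of $\mathbb Ef(H,G')$ when $v$ is replaced by $w$. The coefficients of $f$ are square integrable and $\|G'\|=\|G\|$, so $\phi$ is finite and continuous.

Put $Q=\Sigma^{-1/2}G$, let $e$ be a uniform unit vector in $\ker G$, and put

$$\zeta=Q^*Fu+(1-\|Fu\|_2^2)^{1/2}e.$$

Then $\zeta$ is a unit vector and $Q\in\mathcal Q(\zeta,Fu)$. For every orthogonal $U$, the map $(G,\zeta)\mapsto(GU,U^*\zeta)$ fixes $\Sigma$ and preserves the law of $(H,G,u,\zeta)$. Hence $\zeta$ is uniform and independent of $(H,\Sigma,u)$. Given $(H,\Sigma,u,\zeta)$, the matrix $Q$ is uniform on $\mathcal Q(\zeta,Fu)$. It follows that

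$$\phi(\zeta)=\mathbb E[f(H,G)\mid\zeta].\tag{3.3}$$

We claim that $\phi$ is orthogonal to $\mathcal H_k$ for $k>D$. Over $\mathbb C$, this space is spanned by the functions $p(w)=((a+ib)\cdot w)^k$ with $a,b$ orthonormal. Let $U_t$ be the rotation by the angle $t$ in the plane of $a$ and $b$, oriented so that $p(U_t^*w)=e^{ikt}p(w)$. By invariance,

$$\int\phi\,p=\mathbb E[f(H,G)p(\zeta)]=e^{ikt}\,\mathbb E[f(H,GU_t)p(\zeta)].$$

The last expectation is a trigonometric polynomial of degree at most $D$ in $t$. Averaging over $t$ proves the claim.

Consequently $\mathbb E\phi(v)=\sum_{k\le D}\int\phi\,\ell_k$. Put $L_k=\mathbb E[\ell_k(\zeta)\mid H,G]$, which has mean zero for $k\ge1$. By (3.3),

$$\mathbb Ef(H,G')-\mathbb Ef(H,G)=\operatorname{Cov}\Big(f(H,G),\ \sum_{k=1}^DL_k\Big).\tag{3.4}$$

Let $\zeta'$ be built from the same $(H,G)$ and from conditionally independent copies $u',e'$ of $u,e$. The law of $(\zeta,\zeta')$ is rotation invariant. By the Funk–Hecke formula, the $L_k$ are orthogonal and

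$$\mathbb EL_k^2=\mathbb E\,\ell_k(\zeta)\ell_k(\zeta')=\mathbb E\,P_k(\langle\zeta,\zeta'\rangle)\int\ell_k^2.$$

Here $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,\vartheta)^k$ is the normalized Gegenbauer polynomial, where $\vartheta$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$ [23, Chapter 2].

We have $|\langle\zeta,\zeta'\rangle|\le|\langle F^*Fu,u'\rangle|+|\langle e,e'\rangle|$. For even $k$, the first term has $L^k$ norm at most $\gamma\sqrt{k/s}$ by Khintchine's inequality. Both $\langle e,e'\rangle$ and $\vartheta$ have $L^k$ norm at most $\sqrt{2k/N}$. Hence

$$|\mathbb E\,P_k(\langle\zeta,\zeta'\rangle)|\le\Big(\gamma\sqrt{k/s}+\sqrt{8k/N}\Big)^k\le(9k\lambda/N)^{k/2}.$$

For small $c$ we have $D\le r^2/(16N)$. Lemma 3.2 then gives $L_1=L_2=L_3=0$ and $\mathbb EL_k^2\le(C_1k\theta)^{k/4}$ for $4\le k\le D$, with $C_1$ absolute. If also $C_1c\le1/16$, then

$$\sum_{k=1}^D\mathbb EL_k^2\le\sum_{k\ge4}C_1k\theta\,2^{4-k}\le C\theta.$$

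The lemma follows from (3.4) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.1.** Both $\delta(T_0)$ and $\mu_{T_0,s}$ are at most $\delta_{2s}$. By Theorem 2.2(i), the inequality $\delta_{2s}\le s^{-1/4}/8$ therefore implies (2.6) for all $T_0$. With (F3) this proves (ii). With (F2) it proves (i) when $n\ge s^2$.

Let $n<s^2$. By (F2), $\delta(T_0)\le1/8$ with probability at least $1-\varepsilon/2$. Also $\mathbb E\kappa\le C(s+\log n)\le C's$. Lemma 3.1 then gives $\mathbb E\beta_2\le Csn^{1/4}(\log n)/m$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.2.** Let $N$ be the largest multiple of $s$ not exceeding $\min\{n/2,m^2/s\}$. Then $N\ge\frac14\min\{n,m^2/s\}$. By the hypotheses we may assume $N\ge576K^2m$ and $9e^{-m/2}\le0.01$.

Fix disjoint sets $I_1,I_2$ of $N$ columns. Let $u$ and $v$ be independent block-sparse vectors on $I_1$ and $I_2$, with $r=s$. Call their supports $T_0$ and $T_1$. Take an independent standard $m\times n$ matrix. Let $G_1,G_2$ be its parts on $I_1,I_2$, and let $H$ be its part outside $I_2$. Put

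$$\Sigma_i=G_iG_i^*,\qquad Q_1=\Sigma_1^{-1/2}G_1,\qquad F_0=(Q_1)_{T_0},\qquad q=Q_1u.$$

Replace $G_2$ by $\Sigma_2^{1/2}Q_2$, with $Q_2$ uniform on $\mathcal Q(v,q)$. Divide the resulting matrix by $\sqrt m$, and call it $A''$.

This construction is symmetric. Indeed, $Q_1$ is rotation invariant and independent of $\Sigma_1$, so $\Sigma_1,\Sigma_2,u,v,q$ are independent. Given these, $Q_1$ and $Q_2$ are independent and uniform on $\mathcal Q(u,q)$ and $\mathcal Q(v,q)$. Hence interchanging $I_1$ and $I_2$ turns the law of $(A'',T_0)$ into the law of $(A'',T_1)$.

Let $\Omega$ be the event that $\|\Sigma_i^{1/2}-\sqrt NI\|\le2\sqrt m$ for $i=1,2$ and $\|(G_1)_{T_0}\|\le3\sqrt m$. By (F1), $\mathbb P(\Omega^c)\le6e^{-m/2}$. On $\Omega$ we have $\|q\|_2\le\|F_0\|\le6\sqrt{m/N}$, and so

$$\|A''(u-v)\|_2=\frac1{\sqrt m}\big\|(\Sigma_1^{1/2}-\Sigma_2^{1/2})q\big\|_2\le24\sqrt{m/N}\le\frac1K.$$

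Suppose that a $K$-sound test accepts both $(A'',T_0)$ and $(A'',T_1)$ on $\Omega$. Applying (1.4) twice to $y=A''u$ gives $\Delta(A'',y)=u$ and $\|\Delta(A'',y)-v\|_2\le1$. This is impossible, since $\|u-v\|_2=\sqrt2$. So the two acceptance probabilities have sum at most $1+\mathbb P(\Omega^c)$.

Put $\gamma=36m/N$. Let $F=F_0$ if $\|F_0\|^2\le\gamma$, and $F=0$ otherwise. Define $A'$ in the same way as $A''$, with $Fu_{T_0}$ in place of $q$, and couple the two so that they agree on $\Omega$. Finally, with probability $1/2$, interchange $I_1$ and $I_2$ in the pair $(A',T_0)$. A $K$-sound test accepts the resulting pair with probability at most

$$\tfrac12(1+\mathbb P(\Omega^c))+\mathbb P(\Omega^c)\le0.51.$$

This proves (a).

For (b), it suffices by symmetry to consider $T_0\subset I_1$. Conditionally on $T_0$, Lemma 3.3 applies with $G=G_2$. Since $N\le m^2/s$, we have $\lambda\le Cm^2/(Ns)$. Therefore $\theta\le Cm^4/(Ns^4)\le C'/D_0$, which gives (3.1). ∎

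**Proof of Corollary 3.1.** For large $D_0$, (3.1) gives $\mathbb Ef_{T_0}(A')\le\frac14+\frac18$. By Markov's inequality, $f_{T_0}(A')\le1$ with probability at least $5/8$. By (a), no $K$-sound test accepts so often. ∎

**Proof of Theorem 3.3.** (i) Put $L=\log(2n/\varepsilon)$. By (F2), with probability at least $1-\varepsilon/2$ we have $\delta(T_0)\le1/8$ and $\nu_0\le\delta_2\le C\sqrt{L/m}$.

Given $A_{T_0}$ with $\delta(T_0)\le1/8$, the $b_j$ are independent centered Gaussian vectors with covariance at most $2I/m$. A union bound shows that, outside an event of probability $\varepsilon/2$,

$$\nu_1\le CsL/m,\qquad\nu_2\le C\sqrt{\nu_1L/m}\le C'\sqrt s\,L/m.$$

With $\tau=s^{3/2}L/m$, the left side of (2.7) is at most $C(\tau+\tau^{3/2})$. This is less than $(7/8)^2$ under the hypothesis.

(ii) Let $r=\lceil s^{3/2}m^{-1/2}\rceil$, so that $r\le s$ and $r\le2s^{3/2}m^{-1/2}$. Choose a multiple $N$ of $r$ in $[64m,65m]$. In a standard $m\times n$ matrix, let $G$ consist of $N$ columns outside $T_0$, and let $H$ be the rest. Put

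$$\gamma=r/s,\qquad F_0=2\sqrt\gamma\,\Sigma^{-1/2}H_{T_0}.$$

By (F1), $\|F_0\|^2\le\gamma$ with probability at least $1-4e^{-m/2}$. Let $F=F_0$ on this event and $F=0$ otherwise. Replace $G$ by the matrix $G'$ of Lemma 3.3, and divide by $\sqrt m$ to obtain $A'$.

On this event, the signal $x=2\sqrt\gamma\,u$ on $T_0$ satisfies $A'x=A'v$. Since $\|x\|_1=2\sqrt r=2\|v\|_1$, it does not solve (1.2). Finally, $\lambda=1+r^2N/s^3\le261$, so $\theta\le Cm^2/s^3$. Lemma 3.3 gives the last assertion. ∎

**Remark.** Corollary 3.1 covers spectral tests. Suppose that a test accepts whenever $\|X(A)\|\le1$, where $X$ has at most $n^a$ rows and its entries are statistics of degree $d$. Put $q=\lceil a\log_2n\rceil+1$, and suppose that $\|X(A)\|$ has $L^{4q}$ norm at most $1/2$. Taking $f=\operatorname{tr}(XX^*)^q$ shows that the test is not $K$-sound if $2dq\le cD_0$.

**Remark.** Some lower bound on $n/m$ is necessary in Theorem 3.2. Let $n=\lfloor1.05m\rfloor$, and let $\Pi$ be the projection onto $\ker A$. For the matrix $(AA^*)^{-1/2}A$ we have $\Gamma=-\Pi$, so $\delta(T_0)$ and $\mu_{T_0,s}^2$ are at most $\|\Pi P\|^2$. For large $m$ and $s\le cm$, (F1) shows that with high probability this number is close to $1/21$ and $\|(AA^*)^{-1/2}\|$ is bounded. Theorem 2.1 then certifies sparsity proportional to $m$.

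## 4 Conclusions

For Gaussian matrices, recovery of all signals on a given location can be certified in polynomial time from about $\min\{s^{3/2},sn^{1/4}\}$ measurements, instead of $s^2$ (Theorems 2.1, 2.2 and 3.1). The rate $s^{3/2}$ also holds, up to logarithms, for the bounded isotropic matrices of [2, 3]. Of the three conditions in [3], the RIP outside the location is not needed at all.

When $n/m$ and $m/s$ are large compared with $K^2$, no decoder satisfying (1.4) improves the Gaussian rate by more than logarithms for low-degree tests (Theorem 3.2). For $n\ge66m$, the threshold of $l_1$ minimization is $s^{3/2}$ in the same sense (Theorem 3.3). We have not proved a lower bound against all polynomial-time tests. We also leave open the case where $K^2$ is large compared with $n/m$ or $m/s$.
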